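# Every Period Is a Fresh Draw: The Null Law and the Threshold of the Rank-1 Period Scan

Claude

*Autonomous unpublished manuscript*

## Abstract

When a time series folds into a matrix with a dominant singular value, is the period real? Scanning periods produces up to $n^{1-\epsilon}$ matrices, all built from the same $n$ samples.

We prove that under white noise their top singular values are jointly asymptotically independent. This holds uniformly over all periods from $n^{\epsilon}$ to $n^{1-\epsilon}$, multiples included, and gives the rank-1 scan an analogue of Fisher's periodogram test.

We also find the exact limit of period discovery. A Level × Shape signal can be located once its energy exceeds $\sqrt n$ noise variances, whatever its period. Below that energy, a generic signal of unknown period is indistinguishable from white noise.

Independence follows from a general criterion. Arbitrarily correlated $N\times m$ Gaussian matrices, $N\le m$, have independent spectral edges whenever a random spike in one loses a fraction $\gg N^{-1/3}$ of its strength in the other. The exponent is sharp.

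## 1 Introduction

How strong must a rank-1 pattern be before we believe it? FLAIR (Honda, 2026) folds a series into a matrix with one column per cycle, factors it as Level × Shape, and picks the period by a penalized rank-1 fit. Everything downstream depends on that choice: Honda reports that missing an hourly period by one multiplies the forecast error by six to eight. Yet the choice lies outside that paper's theory. Such scans go back to Kanjilal and Palit (1995), and we know of no null law for them.

For sinusoids, Fisher (1929) settled the question. Periodogram ordinates of Gaussian white noise are independent because they use orthogonal projections of the data. Reshapes have no such orthogonality. Each uses almost every sample, and when $2P$ divides $n$, the Gram matrix at period $P$ is the sum of the two diagonal blocks of the Gram matrix at period $2P$.

**Observation: rank-1 structure belongs to one period.** A generic Level × Shape signal loses a fixed fraction of its top singular value when folded at any other period (Section 2).

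**Main result: the periods decouple.** A spike just above the Baik–Ben Arous–Péché (BBP) threshold at one period is therefore below it at every other. We show that this fact about signals forces independence for pure noise.

**Contributions.**

(i) The joint null law of the whole scan, for Gaussian and non-Gaussian noise (Theorem 1), and an asymptotically exact test based on Honda's centered rank-1 energy (Corollary 1).

(ii) The sharp threshold for finding an unknown period, attained with one SVD per candidate (Theorem 2).

(iii) An edge-independence criterion, with optimal exponent, for polynomially many Gaussian matrices with arbitrary cross-correlations (Theorem 3).

## 2 Rank-1 Structure Belongs to One Period

For $y=(y_0,\dots,y_{n-1})$, put $n_P=\lfloor n/P\rfloor$. Let $M_P(y)$ be the $P\times n_P$ matrix with entries $y_{j+iP}$. The adjoint $M_P^*$ unfolds a matrix into a series and pads it with zeros. Fix $\epsilon\in(0,1/2)$ and set
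$$\mathcal P=\{P:\min(P,n_P)\ge n^\epsilon\}.$$

We write $s_1\ge s_2\ge\cdots$ for singular values and $\|\cdot\|=s_1$. A *standard* matrix has i.i.d. $\mathcal N(0,1)$ entries, and $F_{N,m}$ is the distribution function of the norm of a standard $N\times m$ matrix. A *random Shape and Level* $S,L$ are independent uniform unit vectors.

**Proposition 1 (Wrong periods flatten a spike).** *Let $P,Q\in\mathcal P$ and $A=M_QM_P^*(SL^\top)$ with random $S,L$. Then*
$$\mathbb E\operatorname{tr}(AA^\top)^2\le\min\Big\{\frac{\gcd(P,Q)}{P},\frac PQ\Big\}+O(n^{-\epsilon}).$$
*In particular, $\mathbb E\|A\|\le 2^{-1/4}+o(1)$ whenever $Q\ne P$.*

*Proof.* Replace $S,L$ by standard Gaussian vectors divided by $\sqrt P$ and $\sqrt{n_P}$. This only increases the expectation. The trace is a sum of products of four samples, at times
$$t_1=j+iQ,\quad t_2=j'+iQ,\quad t_3=j'+i'Q,\quad t_4=j+i'Q.$$
Take $j,j'\in\{0,\dots,Q-1\}$ and $i,i'\in\{0,\dots,n_Q-1\}$ independent and uniform. By Wick's formula, the expectation is at most
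$$\Big(\frac{Qn_Q}{Pn_P}\Big)^2\sum_{\pi,\pi'}\Pr\big(\pi\text{ pairs equal values of }t\bmod P,\ \ \pi'\text{ pairs equal values of }\lfloor t/P\rfloor\big),$$
where $\pi,\pi'$ range over pairings of the four times. The prefactor is $1+O(n^{-\epsilon})$.

If $\pi$ pairs $t_1$ with $t_2$ or $t_3$, the other indices determine $j$ modulo $P$. This has probability at most $1/P+1/Q$. If $\pi'$ pairs $t_1$ with $t_3$ or $t_4$, the other indices leave at most $P/Q+1$ values of $i$. This has probability $O(n^{-\epsilon})$.

One term remains. It requires $P\mid(i-i')Q$, which has probability at most $\gcd(P,Q)/P+1/n_Q$. It also requires $t_1,t_2$ to lie in one $P$-cycle, which has probability at most $P/Q$. Finally, if $Q\neq P$, then either $\gcd(P,Q)\le P/2$ or $Q\ge2P$. ∎

## 3 Method: Scan Every Period, Calibrate Once

### 3.1 The Null Law Is a Product

**Theorem 1 (Independence of reshapes).** *Let $z_0,\dots,z_{n-1}$ be independent, with $\mathbb Ez_t=\mathbb Ez_t^3=0$, $\mathbb Ez_t^2=1$, and $\mathbb E|z_t|^p\le C_p$ for every $p$. There is $c=c(\epsilon)>0$ such that, for large $n$,*
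$$\sup_{(x_P)}\Big|\Pr\big(\|M_P(z)\|\le x_P\text{ for all }P\in\mathcal P\big)-\prod_{P\in\mathcal P}F_{P,n_P}(x_P)\Big|\le n^{-c}.$$

The thresholds are arbitrary, so the theorem covers every candidate set $\mathcal C\subseteq\mathcal P$. For finitely many candidates it gives independent Tracy–Widom limits. For the full scan it gives the law of the maximum, which is governed by polynomially rare events at each period.

The same law survives centering, scale estimation and prewhitening. Let $r_1(P)=s_1^2/\sum_js_j^2$, computed on the reshape after subtracting its row means. This is Honda's centered rank-1 energy.

**Corollary 1 (A Fisher test for rank-1 periodicity).** *Let $y$ be a stationary Gaussian autoregression of known order, with unknown mean, coefficients and variance. Compute $r_1(P)$ from $n$ residuals of a $\sqrt n$-consistent fit, and put*
$$p_P=1-F_{P,n_P-1}\Big(\sqrt{P(n_P-1)\,r_1(P)}\Big).$$
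*Then, uniformly over nonempty $\mathcal C\subseteq\mathcal P$ and $x\in[0,1]$,*
$$\Pr\big(\min_{P\in\mathcal C}p_P\le x\big)=1-(1-x)^{|\mathcal C|}+o(1).$$

Every candidate thus counts as one full test. Proofs are in Appendix C.

### 3.2 Pick $P$ with Penalty One

Let $y=f+\sigma z$, with $z$ standard Gaussian and $\sigma$ unknown. Say that $f$ has *period $P$ and strength $\lambda$* if
$$M_P(f)=\sigma\theta\,SL^\top,\qquad |S|=|L|=1,\qquad\theta^2=\lambda\sqrt n,\qquad |f|\le2\sigma\theta.$$
The last condition only limits the incomplete final cycle. Define
$$I(Q)=\frac{\|M_Q(y)\|^2/\hat\sigma^2-(Q+n_Q)}{\sqrt n},\qquad\hat\sigma^2=|y|^2/n.$$
The rule reports the maximizer of $I$ over $\mathcal C\subseteq\mathcal P$ if the maximum exceeds $2+1/\log n$. Otherwise it reports no period.

**Theorem 2 (All or nothing at energy $\sigma^2\sqrt n$).**

*(a) If $f=0$, the rule reports no period with probability tending to one.*

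*(b) Fix $\delta\in(0,1)$, and let $f$ have period $P\in\mathcal C$ and strength $\lambda\ge1+\delta$. With probability tending to one, uniformly in $f$, the rule reports a period. If also $\|M_Q(f)\|\le(1-\delta)\sigma\theta$ for all other $Q\in\mathcal C$, it reports $P$.*

*(c) Fix $\lambda<1$ and let $|\mathcal C|\to\infty$. Draw $P$ uniformly from $\mathcal C$, and let $f=\sigma\theta M_P^*(SL^\top)$ with random $S,L$. The total variation distance between the law of $y$ and $\mathcal N\big(0,\sigma^2(1+\lambda/\sqrt n)I\big)$ tends to zero. Every estimator equals $P$ with probability $O(|\mathcal C|^{-1/2})$.*

By Proposition 1 and concentration on the sphere, the random signals in (c) satisfy the extra condition in (b) with probability tending to one, for every $\delta\le0.15$. So the two bounds concern the same model. The proof is in Appendix D.

**Remark (The cost of BIC).** FLAIR charges $\log n$ per parameter, whereas $I$ charges one. If $\theta^2=o((P+n_P)\log n)$, the log-likelihood gain of the true period over FLAIR's null model is $O_{\Pr}(\theta^2+P+n_P)$, so BIC rejects it. BIC therefore misses the threshold by a factor of order at least $\log n$, and by a power of $n$ when $P=n^a$ with $a\ne1/2$.

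## 4 Why the Periods Decouple

Let $(X_\alpha)$ be at most $n$ jointly Gaussian matrices, each of them standard. After transposing if necessary, assume that their sizes $N_\alpha\times m_\alpha$ satisfy
$$n^\epsilon\le N\le m,\qquad n/2\le Nm\le n.\tag{1}$$
The regression $\mathbb E[X_\beta\mid X_\alpha]=R_{\alpha\beta}(X_\alpha)$ defines a linear map $R_{\alpha\beta}$. It contracts the Frobenius norm, and $R_{\beta\alpha}=R_{\alpha\beta}^*$. Define the *gap*
$$\delta_{\alpha\beta}=1-\Big(\frac{N_\alpha m_\alpha}{N_\beta m_\beta}\Big)^{1/4}\mathbb E\|R_{\alpha\beta}(SL^\top)\|.$$
The BBP threshold is $(Nm)^{1/4}$. The gap measures how far below threshold a critical spike in $X_\alpha$ lands in $X_\beta$.

**Theorem 3 (Subcritical transfer implies independent edges).** *Fix $\eta>0$ and $k\ge1$. Suppose that every pair of distinct indices, in at least one order, satisfies $\delta_{\alpha\beta}\ge n^\eta N_\alpha^{-1/3}$. For arbitrary real $x_{\alpha l}$, put*
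$$\Lambda_\alpha=\max_{l\le k}\big(s_1(X_\alpha)+\dots+s_l(X_\alpha)-x_{\alpha l}\big).$$
*Then, for $n\ge n_0(\epsilon,\eta,k)$,*
$$0\le\Pr(\Lambda_\alpha\le0\text{ for all }\alpha)-\prod_\alpha\Pr(\Lambda_\alpha\le0)\le n^{-\eta/4}.$$

*Proof sketch.* Push a top singular value of $X_\alpha$ well outside the spectrum, keeping its singular vectors. Up to a factor $e^{n^{o(1)}}$, the resulting law is dominated by that of noise plus an *independent*, slightly supercritical spike. That spike is subcritical in $X_\beta$, so the push cannot raise the edge of $X_\beta$. This bounds the overlap of the two sets of singular vectors from above. Gaussian interpolation turns the overlap bound into the upper inequality, and the Gaussian correlation inequality supplies the lower one. Appendices A and B give the full proof. ∎

For a finite family, the vectors $(s_1,\dots,s_k)$ are therefore asymptotically independent, with the Airy limits of Ramírez, Rider and Virág (2011). This covers the ratio $s_1/s_2$ used by Kanjilal and Palit.

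**The exponent is sharp.** Obtain $Y$ from a standard $X$ by resampling *any* fixed set of $dNm$ entries. Sliding a training window forward by a fraction $d$ of its cycles is one example. Here $R$ is a coordinate projection. Bounding $\|R(SL^\top)\|$ below by $S^\top R(SL^\top)L$ and above by the Frobenius norm gives $d/2\le\delta\le d$. So the edges are asymptotically independent when $d\ge2n^\eta N^{-1/3}$.

Conversely, the Gaussian Poincaré inequality in the resampled coordinates gives $\mathbb E(\|X\|-\|Y\|)^2\le2d$. Edge fluctuations have size $N^{-1/6}$, so the two norms coincide on that scale when $d=o(N^{-1/3})$.

**Tensor unfoldings decouple too.** Take a Gaussian tensor with $n$ i.i.d. entries and all modes of size at least two. Unfold it along every bipartition of the modes that leaves both sides of size at least $n^\epsilon$. A product $S\otimes L$ for one bipartition becomes, for another, a Kronecker product of unfoldings of $S$ and $L$. At least one of these has size $d_1\times d_2$ with $d_1,d_2\ge2$. Its expected norm is at most $(1+o(1))(d_1^{-1/2}+d_2^{-1/2})\le2^{-1/2}+o(1)$. Theorem 3 thus applies to all these unfoldings at once.

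**Scope.** The results are asymptotic, the error exponents are small, and we report no experiments. Bounded periods and skewed noise are not covered. Theorem 2(c) concerns unstructured Levels, and does not rule out detecting a Level known to be smooth at lower energy.

## 5 Related Work

Fisher (1929) and Davis and Mikosch (1999) give the null theory of the largest periodogram ordinate. Kanjilal and Palit (1995) scan singular value ratios across periods. The closest selection theory is that of Cai, Chen and Xiao (2022), who choose among dyadic Kronecker reshapes by an information criterion. The condition in Theorem 2(b) is their representation gap, and they bound it for random factors in the dyadic setting. Their consistency result needs energy $\gg N+m$, whereas Theorem 2 is sharp at $\sqrt{Nm}$. Ben Arous, Huang and Huang (2023) establish the BBP threshold for a single long matrix and note that it is the same for all unfoldings.

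Entry permutations of a Gaussian matrix can be asymptotically free (Popa, 2018), which is a statement about the global spectrum. The scale $N^{-1/3}$ appears in eigenvector sensitivity to random resampling (Bordenave, Lugosi and Zhivotovskiy, 2020) and in edge independence for two Wigner minors (Bao et al., 2025). Kolupaiev (2025) proves independence of local statistics for two matrices whose entries have decaying correlations. Those results concern two matrices whose entries keep their positions. Theorem 3 allows arbitrary rearrangements, different shapes and polynomially many matrices, and uses no two-resolvent local law.

Several tools are borrowed. Transfer from a planted model follows Achlioptas and Coja-Oghlan (2008), and tilting by spherical integrals follows Guionnet and Husson (2020). The link between overlaps and covariances is developed by Chatterjee (2014). Smoothing a maximum and then using anti-concentration follows Chernozhukov, Chetverikov and Kato (2013). Appendix C is a Green function comparison (Erdős, Yau and Yin, 2012). Appendix D uses spiked bidiagonalization (Bloemendal and Virág, 2013) and the second moment method (Montanari, Reichman and Zeitouni, 2015).

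## 6 Conclusion

At the spectral edge, each period sees a fresh draw of the noise. Calibrate a rank-1 scan as $|\mathcal C|$ independent tests, and select the period with a penalty of one per parameter. This finds a generic period above energy $\sigma^2\sqrt n$, and no method finds it below.

## Appendix A: Four Lemmas about One Matrix

### A.1 Setup and Notation

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^{-D}$ for every fixed $D$ and large $n$. We write $\xi\prec\zeta$ if $\xi\le n^\gamma\zeta$ w.o.p. for every $\gamma>0$. All estimates are uniform over sizes satisfying (1). In Appendices A and B, $\gamma>0$ is fixed and small relative to $\epsilon$ and $\eta$.

Let $X=\sum_js_ju_jv_j^\top$ be $N\times m$, and put
$$\ell_j=s_j^2,\qquad\rho=\sqrt N+\sqrt m,\qquad\Delta=\sqrt m\,N^{-1/6}.$$
Let $\nu$ be the Marchenko–Pastur measure of total mass $N$ on $[(\sqrt m-\sqrt N)^2,\rho^2]$. Define $\bar\ell_j$ by $\nu[\bar\ell_j,\infty)=j$. Then $\rho^2-\bar\ell_j\asymp j^{2/3}\Delta$ for $j\le N/2$.

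We use three results of Bloemendal et al. (2014, Theorems 2.4, 2.8, 2.10 and Remarks 2.6, 2.11). They hold for independent centered entries with unit variance and uniformly bounded moments of each order.

- **(L1)** Let $D(w)=\sum_j(w-\ell_j)^{-1}-\int(w-\ell)^{-1}\nu(d\ell)$, and fix $\omega>0$. Then $|D(w)|\prec1/|\operatorname{Im}w|$, simultaneously for all $w$ that satisfy, in units of $\sqrt{Nm}$, $|w|\ge\omega$, $|\operatorname{Re}w-\rho^2|\le1/\omega$ and $N^{\omega-1}\le|\operatorname{Im}w|\le1/\omega$.
- **(L2)** $|\ell_j-\bar\ell_j|\prec j^{-1/3}\Delta$ for $j\le N/2$.
- **(L3)** $\|u_j\|_\infty^2\prec1/N$ and $\|v_j\|_\infty^2\prec1/m$ for $j\le N/2$, and for all $j\le N$ if $m\ge2N$.

Define
$$U(x)=\int\log(x-\ell)\,\nu(d\ell),\qquad V(x)=\tfrac{m-N}2\log x-\tfrac x2+U(x),$$
$$\Psi(x)=\tfrac{m-N}2\log x-\tfrac x2+\sum_{j>k}\log(x-\ell_j).$$
For $h\ge\sqrt{N/m}$ and $w=(1+h)(m+N/h)$, the Marchenko–Pastur Stieltjes transform and its integral are
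$$U'(w)=\frac N{mh+N},\qquad U(w)=\frac Nh+m\log(mh)-(m-N)\log(mh+N).\tag{2}$$
The value $h=\sqrt{N/m}$ corresponds to $w=\rho^2$. For $x\ge\rho^2$ we get
$$V'(x)=-\frac{\sqrt{(x-\rho^2)\big(x-(\sqrt m-\sqrt N)^2\big)}}{2x}.\tag{3}$$

In the rest of this appendix $X$ is standard. Its ordered singular values have density proportional to
$$\prod_js_j^{m-N}e^{-s_j^2/2}\prod_{i<j}(s_i^2-s_j^2).\tag{4}$$

### A.2 Regularity and Anti-Concentration

**Lemma 1.** *The following event $\mathcal G$ holds w.o.p. For $j\le k+1$, $|\ell_j-\rho^2|\le\frac14n^\gamma\Delta$. For $\rho^2+n^\gamma\Delta\le x\le n^2$,*
$$|\Psi(x)-V(x)|\le n^\gamma,\qquad|\Psi'(x)-V'(x)|\le\frac{n^\gamma}{x-\rho^2}.$$

*Proof.* The first claim follows from (L2). For the second, take a rectangle $\Gamma$ with horizontal sides at heights $\pm\sqrt{Nm}$ and right side at $\rho^2+\frac12n^\gamma\Delta$. Put its left side $2\sqrt{Nm}$ or $4\sqrt{Nm}$ to the left of the support of $\nu$, whichever keeps it at distance at least $\sqrt{Nm}$ from zero.

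We have $s_N\ge\sqrt m-\sqrt N-n^\gamma$ w.o.p. (Davidson and Szarek, 2001). So all $\ell_j$ lie inside $\Gamma$, at distance at least $\sqrt{Nm}$ from its left side.

Use (L1) where $|\operatorname{Im}w|\ge N^{\omega-1}\sqrt{Nm}$. On the rest of $\Gamma$, (L2) gives $|D|\prec N/\sqrt{Nm}$. Since $\omega$ is arbitrary, $\oint_\Gamma|D|\,|dw|\prec1$. Cauchy's formula then gives
$$\Big|\sum_j\varphi(\ell_j)-\int\varphi\,d\nu\Big|\prec\sup_\Gamma|\varphi|$$
simultaneously for all $\varphi$ analytic on and inside $\Gamma$. Take $\varphi=\log(x-\cdot)$ and $\varphi=1/(x-\cdot)$. Removing the top $k$ terms costs $O(\log n)$ and $O(1/(x-\rho^2))$ respectively. ∎

Put $x_1=\rho^2+n^\gamma\Delta$ and $x_2=\rho^2+2n^\gamma\Delta$. The function $\Psi$ is concave. Evaluating its derivative at $x_2$ with (3) shows that, on $\mathcal G$,
$$\Psi'\ge-Cn^{\gamma/2}/\Delta\quad\text{on }(\ell_{k+1},x_2].\tag{5}$$
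Since $V$ decreases, it follows that for $i\le k$,
$$\Psi(\ell_i)\le\Psi(x_1)+Cn^{3\gamma/2}\le V(\rho^2)+C'n^{3\gamma/2}.\tag{6}$$

**Lemma 2 (Anti-concentration).** *For $\Lambda_\alpha$ as in Theorem 3, large $n$ and every $\zeta>0$,*
$$\prod_\alpha\Pr(\Lambda_\alpha\le\zeta N_\alpha^{-1/6})-\prod_\alpha\Pr(\Lambda_\alpha\le0)\le n^\gamma\zeta+n^{-1}.$$

*Proof.* Fix one matrix, and condition on values of $s_2,\dots,s_N$ compatible with $\mathcal G$. Then $\Lambda$ is $s_1$ minus a constant. By (4), the conditional density $q(s)$ of $s_1$ is proportional to $e^{\Psi(s^2)}\prod_{j=2}^k(s^2-\ell_j)$.

By (5), $(\log q)'\ge-B$ on $(s_2,\sqrt{x_2}]$, where $B=Cn^{\gamma/2}N^{1/6}$. Since $\sqrt{x_2}-\sqrt{x_1}\ge1/B$, we get $q(s)\le eB\int_s^\infty q$ for $s\le\sqrt{x_1}$. Hence
$$\Pr(0<\Lambda\le\zeta N^{-1/6})\le n^\gamma\zeta\Pr(\Lambda>0)+n^{-2}.$$

Now take independent copies of the $\Lambda_\alpha$. The difference of products is at most the probability that there is a first positive $\Lambda_\alpha$ and it is at most $\zeta N_\alpha^{-1/6}$. Sum the last display over the position of that first index. ∎

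### A.3 Subcritical Perturbations Do Not Raise the Edge

**Lemma 3.** *Let $A$ be deterministic, and let $p,q,\mu>0$ with $pq>\|A\|^2$. Then*
$$\log\mathbb Ee^{\mu\|X+A\|}\le\frac{\mu(p+q)}2+\frac{\mu^2}2+\frac N2\log\Big(1+\frac\mu p\Big)+\frac m2\log\Big(1+\frac\mu q\Big)-\frac12\log\det\Big(I-\frac{AA^\top}{pq}\Big).\tag{7}$$
*In particular, if $\|A\|<(Nm)^{1/4}$, then*
$$\Pr\big(\|X+A\|>\rho+xN^{-1/6}\big)\le2e^{-x}\det\big(I-AA^\top/\sqrt{Nm}\big)^{-1/2}.\tag{8}$$

*Proof.* Let $g_0\in\mathbb R$ and $g\in\mathbb R^{N+m}$ be standard Gaussian and independent of $X$. Write $\xi=(u,v)$ for unit vectors $u,v$. The processes $u^\top Xv+g_0$ and $g^\top\xi$ have equal variances. The first has larger covariances, because $(1-u^\top u')(1-v^\top v')\ge0$. Slepian's inequality gives
$$e^{\mu^2/2}\,\mathbb Ee^{\mu\|X+A\|}\le\mathbb E\exp\Big(\mu\max_\xi\,(g^\top\xi+u^\top Av)\Big).$$
Let $K=\begin{pmatrix}pI&-A\\-A^\top&qI\end{pmatrix}\succ0$. Then $u^\top Av=\frac{p+q}2+\mu-\frac12\xi^\top(K+\mu)\xi$. Maximizing over all $\xi\in\mathbb R^{N+m}$ bounds the maximum by
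$$\tfrac{p+q}2+\mu+\tfrac12g^\top(K+\mu)^{-1}g.$$
The last term has exponential moment $(\det(K+\mu)/\det K)^{1/2}$ at $\mu$. Now (7) follows from
$$\det(K+\mu)\le(p+\mu)^N(q+\mu)^m,\qquad\det K=p^Nq^m\det(I-AA^\top/pq).$$

For (8), take $p=\sqrt N$, $q=\sqrt m$ and $\mu=N^{1/6}$. Since $\log(1+a)\le a-a^2/2+a^3/3$, the first four terms of (7) total at most $\mu\rho+1/3$. Apply Markov's inequality. ∎

### A.4 A Pushed Matrix Is Dominated by a Spiked One

**Lemma 4.** *Let $i\le k$ and $n^\eta N^{-1/3}\le\kappa\le1$. Put*
$$h=(1+\kappa)\sqrt{N/m},\qquad w=(1+h)(m+N/h),\qquad t=\sqrt w+\upsilon-s_i,$$
*where $\upsilon$ is uniform on $[0,1/n]$ and independent of $X$. On $\mathcal G$ we have $t\ge c\kappa^2\sqrt N$. For every Borel set $E$,*
$$\Pr\big(\mathcal G,\ X+tu_iv_i^\top\in E\big)\le e^{n^{2\gamma}}\Pr\big(X+\sqrt h\,Sg^\top\in E\big),$$
*where $S$ is a uniform unit vector, $g\sim\mathcal N(0,I_m)$, and $X,S,g$ are independent.*

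*Proof.* We have $w-\rho^2=\sqrt{Nm}\,\kappa^2/(1+\kappa)\ge\frac12n^{2\eta}\Delta$. This gives the bound on $t$ and shows that the pushed singular value becomes the largest.

Both measures are invariant under left and right rotations, so it suffices to compare singular value densities. Consider a point $(\sqrt x,(s_j)_{j\ne i})$ reached from $\mathcal G$. Then $w\le x\le w+1$. Let $W$ be the product of the normalizing constant and all factors of (4) that do not involve $s_i$.

**Step 1: the pushed density.** Integrate out the old value of $s_i$. The density of $\upsilon$, the range of integration and the factors $|\ell_i-\ell_j|$ with $j\le k$ contribute at most $n^C$. By (6), the pushed density is at most
$$W\exp\big(V(\rho^2)+Cn^{3\gamma/2}\big).$$

**Step 2: the spiked density.** Given $S$, the spiked columns are i.i.d. $\mathcal N(0,I+hSS^\top)$. Put $\vartheta=h/(1+h)$. The likelihood ratio against a standard matrix is
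$$Z=(1+h)^{-m/2}e^{\vartheta x/2}\,\mathbb E_S\exp\Big(-\frac\vartheta2\sum_{j\ne i}(x-\ell_j)S_j^2\Big).$$
By (4) and Lemma 1, the spiked density is at least $We^{V(w)-Cn^\gamma}Z$.

The vector $(S_j)_{j\ne i}$ has density at least $\Gamma(N/2)\pi^{-N/2}$ on the unit ball. So, with independent standard Gaussians $g_j$, the expectation in $Z$ is at least
$$\frac{\Gamma(N/2)}{\pi^{N/2}}\prod_{j\ne i}\Big(\frac{2\pi}{\vartheta(x-\ell_j)}\Big)^{1/2}\Pr\Big(\sum_{j\ne i}\frac{g_j^2}{\vartheta(x-\ell_j)}<1\Big).$$
By Lemma 1 and (2), the sum has mean at most
$$\frac{1+h}{(1+\kappa)^2+h}+\frac{Cn^\gamma}{N\kappa^2}\le1-\frac\kappa4.$$
Markov's inequality shows that the probability is at least $\kappa/4\ge1/n$. Stirling's formula and Lemma 1 now give
$$\log Z\ge-\frac m2\log(1+h)+\frac{\vartheta w}2+\frac N2\log\frac N{e\vartheta}-\frac12U(w)-Cn^\gamma.$$

**Step 3: the leading terms cancel.** Substituting (2), all dependence on $h$ disappears:
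$$V(w)-\frac m2\log(1+h)+\frac{\vartheta w}2+\frac N2\log\frac N{e\vartheta}-\frac12U(w)=\frac{m\log m+N\log N-m-N}2.$$
By (2) at $h=\sqrt{N/m}$, the right side equals $V(\rho^2)$. The ratio of the two densities is therefore at most $\exp(Cn^{3\gamma/2})\le\exp(n^{2\gamma})$. ∎

## Appendix B: Proof of Theorem 3

**Lemma 5 (Overlap bound).** *Let $X,Y$ be jointly Gaussian standard matrices of sizes $N\times m$ and $N'\times m'$, both satisfying (1). Let $R(X)=\mathbb E[Y\mid X]$ have gap $\kappa\ge n^\eta N^{-1/3}$. Write $u'_j,v'_j$ for the singular vectors of $Y$. Then w.o.p., for all $i,j\le k$,*
$$\big\langle R(u_iv_i^\top),\,u'_jv_j'^\top\big\rangle\le n^{4\gamma}\kappa^{-2}N^{-1/2}N'^{-1/6}.$$

*Proof.* Write $Y=R(X)+Y^\perp$, where $Y^\perp$ is independent of $X$. Take $h,t,S,g$ from Lemma 4. Spiking $X$ turns $Y$ into $Y+A$, where $A=\sqrt h\,R(Sg^\top)$ is independent of $Y$. With $L=g/|g|$,
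$$\frac{\|A\|}{(N'm')^{1/4}}=\sqrt{1+\kappa}\cdot\frac{|g|}{\sqrt m}\cdot\Big[\Big(\frac{Nm}{N'm'}\Big)^{1/4}\|R(SL^\top)\|\Big].$$
The bracket has mean $1-\kappa$ and is 2-Lipschitz in each of $S,L$. Also $\sqrt{1+\kappa}\,(1-\kappa)\le1-\kappa/2$. By concentration, outside an event of probability $Ce^{-cN\kappa^2}\le Ce^{-cn^{2\eta}}$,
$$\|A\|\le(1-\kappa/4)(N'm')^{1/4},\qquad\|A\|_F^2\le C\sqrt{N'm'}.$$
These bounds make the determinant factor in (8) at most $n^C$. With $x^*=\sqrt{N'}+\sqrt{m'}+n^{3\gamma}N'^{-1/6}$, we obtain
$$\Pr(\|Y+A\|>x^*)\le n^Ce^{-n^{3\gamma}}.$$

Apply Lemma 4 conditionally on $Y^\perp$. The factor $e^{n^{2\gamma}}$ is absorbed, so w.o.p.
$$s_j(Y)+t\,\big\langle R(u_iv_i^\top),u'_jv_j'^\top\big\rangle\le\|Y+tR(u_iv_i^\top)\|\le x^*.$$
By (L2), $x^*-s_j(Y)\le2n^{3\gamma}N'^{-1/6}$ w.o.p. Divide by $t\ge c\kappa^2\sqrt N$. ∎

*Proof of Theorem 3.* **Lower bound.** The sums $s_1+\dots+s_l$ are norms. Each event $\{\Lambda_\alpha\le0\}$ is thus a closed, convex, origin-symmetric set for the joint Gaussian vector. Royen (2014) proved that $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ for such sets under any centered Gaussian law. Iterate this inequality.

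**Upper bound.** Let $X'_\alpha$ be standard matrices, independent of each other and of $(X_\alpha)$. Put
$$X_\alpha^\tau=\sqrt\tau X_\alpha+\sqrt{1-\tau}X'_\alpha,\qquad b_\alpha=n^{\eta/3}N_\alpha^{1/6},$$
$$E_\alpha=n^{-2}\exp\big(b_\alpha\Lambda_\alpha(X^\tau_\alpha)\big),\qquad\Sigma_\tau=\sum_\alpha E_\alpha.$$
Only the covariances between different matrices vary with $\tau$. Gaussian integration by parts gives
$$\frac d{d\tau}\mathbb Ee^{-\Sigma_\tau}=\frac12\sum_{\alpha\ne\beta}\mathbb E\Big[e^{-\Sigma_\tau}E_\alpha E_\beta\,b_\alpha b_\beta\langle R_{\alpha\beta}\nabla\Lambda_\alpha,\nabla\Lambda_\beta\rangle\Big].$$
Each factor $e^{-E_\alpha}$ is bounded and Lipschitz, so mollification justifies this formula in integrated form. Almost surely, $\nabla\Lambda_\alpha=\sum_{i\le l}u_iv_i^\top$ for some $l\le k$.

The inner product is symmetric in $\alpha,\beta$, so we may order each pair as in the hypothesis. The pair $(X^\tau_\alpha,X^\tau_\beta)$ has regression map $\tau R_{\alpha\beta}$ and gap
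$$\kappa=1-\tau(1-\delta_{\alpha\beta})\ge\max(\delta_{\alpha\beta},1-\tau).$$
By Lemma 5, w.o.p. for all pairs,
$$b_\alpha b_\beta\langle R_{\alpha\beta}\nabla\Lambda_\alpha,\nabla\Lambda_\beta\rangle\le\frac{k^2n^{4\gamma+2\eta/3}N_\alpha^{-1/3}}{\tau\kappa^2}\le\frac{k^2n^{4\gamma-\eta/3}}{\tau(1-\tau)}.$$
The left side is always at most $n$, since the hypothesis forces $\eta\le1/6$. Use this crude bound on the exceptional event and for $\tau$ within $n^{-2}$ of $0$ or $1$. Since $e^{-\Sigma}\sum E_\alpha E_\beta\le\Sigma^2e^{-\Sigma}\le1$, integration gives
$$\mathbb Ee^{-\Sigma_1}\le\mathbb Ee^{-\Sigma_0}+n^{5\gamma-\eta/3}.$$

If all $\Lambda_\alpha\le0$, then $e^{-\Sigma}\ge1-1/n$. If some $\Lambda_\alpha>3\log n/b_\alpha$, then $e^{-\Sigma}\le e^{-n}$. The matrices are independent at $\tau=0$, so
$$\Pr(\Lambda_\alpha\le0\text{ for all }\alpha)\le\prod_\alpha\Pr(\Lambda_\alpha\le3\log n/b_\alpha)+2n^{5\gamma-\eta/3}.$$
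Apply Lemma 2 with $\zeta=3n^{-\eta/3}\log n$, and take $\gamma<\eta/100$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

### C.1 Theorem 1

For Gaussian $z$ we have $R_{PQ}=M_QM_P^*$. Proposition 1 gives $\delta_{PQ}\ge0.15$ for large $n$, and Theorem 3 applies with $k=1$ and $\eta=\epsilon/4$.

For general $z$, replace the samples by Gaussians one at a time. Estimates (L2) and (L3) hold uniformly for all the hybrid sequences. Set $\gamma=\epsilon/50$, and let $N,m,\rho$ refer to the period $P$. By (L2), clipping each $x_P$ to within $n^\gamma N^{-1/6}$ of $\rho$ changes both sides of the theorem negligibly. To allow small further shifts, we treat all thresholds with $|x_P-\rho|\le2n^\gamma N^{-1/6}$.

**Step 1: a smooth indicator.** Put
$$H=\begin{pmatrix}0&M_P\\M_P^\top&0\end{pmatrix},\qquad d=3n^\gamma N^{-1/6},\qquad G=(x_P+d-H)^{-1},\qquad p=\lceil n^{2\gamma}\rceil.$$
Let $T_P=\operatorname{tr}(dG)^p$ if $\|M_P\|<x_P+d$, and $T_P=\infty$ otherwise. Let $\Phi=\exp(-\sum_PT_P)$ and $\varepsilon_P=n^{-\gamma/2}N^{-1/6}$. Since $p\varepsilon_P/d\ge n^{\gamma/2}/3$,
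$$\mathbf 1\{\|M_P\|\le x_P-\varepsilon_P\ \forall P\}-\tfrac1n\ \le\ \Phi\ \le\ \mathbf 1\{\|M_P\|\le x_P+\varepsilon_P\ \forall P\}+\tfrac1n.\tag{9}$$

**Step 2: resolvent bounds.** W.o.p. $G\succ0$. Let $a$ be an index on the side of dimension $d_a\in\{N,m\}$. The spectrum of $H$ splits into three parts.

- The eigenvalues $s_j$ with $j\le N/2$ have weight $\prec1/d_a$ at $a$, and $(x_P+d-s_j)^{-1}\prec N^{1/6}j^{-2/3}$.
- The other eigenvalues $\pm s_j$ are at distance at least $c\sqrt N$ from $x_P+d$, and have total weight $\prec N/d_a$. The weight bound is trivial if $m<2N$ and follows from (L3) otherwise.
- The remaining $m-N$ eigenvalues are zero, at distance at least $\sqrt m$.

Summing gives $G_{aa}\prec d_a^{-1/2}$ and $(G^2)_{aa}\prec N^{1/3}/d_a$.

Suppose sample $t$ occupies entries $(a,b)$ and $(b,a)$ of $H$. Put $\Pi=(d_a^{1/4}e_a,\ d_b^{1/4}e_b)$ and $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $\partial_tH=(Nm)^{-1/4}\Pi J\Pi^\top$, and w.o.p.
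$$\|\Pi^\top G\Pi\|\le n^\gamma,\qquad\|\Pi^\top G^2\Pi\|\le n^\gamma N^{-1/6}.\tag{10}$$
Change that sample by $\zeta$, where $|\zeta|\le2n^\gamma$. Since $n^{2\gamma-1/4}\to0$, positivity of $G$ is preserved, and $G\Pi$ becomes
$$G\Pi\big(I-\zeta(Nm)^{-1/4}J\Pi^\top G\Pi\big)^{-1}.$$
So there is an event $\Omega_t$, determined by the other samples and holding w.o.p., on which (10) holds up to a factor 2 for every $P$ and every value $|z_t|\le n^\gamma$.

**Step 3: derivatives.** For $1\le r\le4$, $\partial_t^r\operatorname{tr}G^p$ is a sum of $O(p^r)$ terms
$$(Nm)^{-r/4}\operatorname{tr}\prod_{l=1}^r\big(J\Pi^\top G^{p_l}\Pi\big),\qquad p_l\ge1,\quad\sum_lp_l=p+r.$$
Let $B=\max(\|G\|,1/(2d))$. By (10), each factor has norm at most $2n^\gamma B^{p_l-1}$. Some $p_l$ is at least 2, and that factor has norm at most $2n^\gamma N^{-1/6}B^{p_l-2}$. Using $1/B\le2d$ and $(dB)^p\le T_P+2^{-p}$, we get
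$$|\partial_t^rT_P|\le Cn^{13\gamma-r/4}N^{-1/3}(T_P+2^{-p})\le Cn^{-\epsilon/14-r/4}(T_P+2^{-p}).$$
Sum over $P$. Since $(1+x)^4e^{-x}$ is bounded for $x\ge0$, the chain rule gives $|\partial_t^r\Phi|\le Cn^{-\epsilon/14-r/4}$ on $\Omega_t$, for $|z_t|\le n^\gamma$.

**Step 4: replacement.** On $\Omega_t$, expand $\Phi$ to third order around $z_t=0$. The first three moments of $z_t$ match the Gaussian ones. The events $\Omega_t^c$ and $|z_t|>n^\gamma$ contribute less than any power of $n$. So each replacement changes $\mathbb E\Phi$ by $O(n^{-1-\epsilon/14})$.

By (9), the probability in Theorem 1 lies within $O(n^{-\epsilon/14})$ of the interval between the Gaussian probabilities at thresholds $x_P\pm2\varepsilon_P$. The Gaussian case and Lemma 2, used with an exponent at most $\gamma/4$ in place of $\gamma$, finish the proof. ∎

### C.2 Corollary 1

By scale invariance, take the innovations $z$ to be standard. Let the columns of $O_P$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{n_P}$. Row centering has the same effect on singular values as multiplying by $O_P$, and $X_P=M_P(z)O_P$ is standard.

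The regression map is $R_{PQ}(SL^\top)=M_QM_P^*\big(S(O_PL)^\top\big)O_Q$. The vector $O_PL$ can be coupled with a uniform unit vector at expected distance $O(n_P^{-1/2})$. So Proposition 1 again gives gaps of at least $0.15$, and Theorem 3 applies with $\epsilon/2$ in place of $\epsilon$.

Let $\phi_l$ be the autoregressive coefficients. The residual series is
$$z+\text{constant}+\sum_l(\phi_l-\hat\phi_l)(y_{\cdot-l}-\mathbb Ey_0).$$
Centering removes the constant. Each lagged series has covariance at most $CI$. By Anderson's inequality, its reshapes have operator norm $O(\sqrt m)$ and Frobenius norm $O(\sqrt n)$ w.o.p. Also $\big|\|X_P\|_F-\sqrt{Nm}\big|\prec1$.

Hence, for any $\gamma>0$, with probability tending to one and for all $P$ at once,
$$\Big|\sqrt{P(n_P-1)r_1(P)}-\|X_P\|\Big|\le n^\gamma N^{-1/2}.$$
By Lemma 2, shifts of this size change the product law by $o(1)$. Apply Theorem 3 at the $(1-x)$-quantiles. ∎

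## Appendix D: Proof of Theorem 2

Take $\sigma=1$, and put $J(Q)=\|M_Q(y)\|^2-Q-n_Q$. We have $\hat\sigma^2=1+O_{\Pr}((\theta^2+\sqrt n)/n)$ and $Q+n_Q\le2n^{1-\epsilon}$. So, uniformly in $Q$,
$$\hat\sigma^2\sqrt n\,I(Q)=J(Q)+O_{\Pr}\big(n^{-\epsilon}(\theta^2+\sqrt n)\big).\tag{11}$$

**Part (a).** By (L2), $|J(Q)-2\sqrt n|\prec n^{1/2-2\epsilon/3}$. Apply (11) with $\theta=0$.

**Part (b), the true period.** Let $N\le m$ be the dimensions of $M_P$. Rotate the signal to $\theta e_1e_1^\top$ and apply Householder reflections, starting with the first row. This produces a lower bidiagonal matrix $B$ with the same singular values. Here $B_{11}$ is the length of an $\mathcal N(\theta e_1,I_m)$ vector, $B_{ii}\sim\chi_{m-i+1}$ for $i\ge2$, and $B_{i+1,i}\sim\chi_{N-i}$.

For fixed $K\ge2$, the top $K\times K$ corner of $BB^\top-(N+m)I$ is within $O_{\Pr}(\sqrt m+\theta)=o_{\Pr}(\theta^2)$ of the corner of an infinite symmetric tridiagonal matrix $T$. Its nonzero entries on and above the diagonal are
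$$T_{11}=\theta^2-N,\qquad T_{12}=\sqrt{N(m+\theta^2)},\qquad T_{i,i+1}=\sqrt{Nm}\quad(i\ge2).$$
Put $r=\sqrt{Nm}/\theta^2\le1/(1+\delta)$. The vector $\big(\sqrt{m/(m+\theta^2)},r,r^2,\dots\big)$ is an eigenvector of $T$ with eigenvalue $\theta^2+Nm/\theta^2$. Truncating it to $K$ coordinates lowers its Rayleigh quotient by at most $\sqrt n\,r^{2K-3}$. Since $K$ is arbitrary,
$$J(P)\ge\theta^2+n/\theta^2-o_{\Pr}(\theta^2).\tag{12}$$
By (11), $I(P)\ge2+c(\delta)$ with probability tending to one.

**Part (b), the wrong periods.** Now let $N,m$ be the dimensions of $M_Q$, and put $\theta_0^2=\theta^2/(1+\delta/2)>\sqrt n$. Apply (7) with
$$A=M_Q(f),\qquad\mu=1,\qquad p=\theta_0\sqrt{\frac{\theta_0^2+N}{\theta_0^2+m}},\qquad q=\theta_0^2/p.$$
We have $\|A\|^2\le(1-\delta)pq$ and $\|A\|_F^2\le6pq$, so the determinant term is bounded. Using $\log(1+a)\le a$, we find that with probability $1-O(n^{-2})$,
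$$\|M_Q(y)\|\le\theta_0^{-1}\sqrt{(\theta_0^2+N)(\theta_0^2+m)}+2\log n.$$
With probability tending to one, all wrong periods therefore satisfy $J(Q)\le\theta_0^2+n/\theta_0^2+o(\theta^2)$. The main term of (12) exceeds this main term by
$$(\theta^2-\theta_0^2)\Big(1-\frac n{\theta^2\theta_0^2}\Big)\ge c(\delta)\theta^2.$$
By (11), $P$ is the unique maximizer of $I$.

**Part (c).** Take likelihood ratios against $\mathcal N(0,I)$, and write $\mathbb E_0$ for expectation under that law. Let $Z_P$ be the ratio for period $P$, and let $\bar Z$ be its average over $\mathcal C$. Let $Z_*$ be the ratio for $\mathcal N(0,(1+\theta^2/n)I)$, which is the model with signal $f\sim\mathcal N(0,\theta^2I/n)$.

For two such mixtures, $\mathbb E_0ZZ'=\mathbb Ee^{\langle f,f'\rangle}$ with independent signals $f,f'$. Hence
$$\mathbb E_0\bar ZZ_*=e^{\lambda^2/2},\qquad\mathbb E_0Z_*^2=(1-\lambda^2/n)^{-n/2}\to e^{\lambda^2/2}.$$

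To bound $\mathbb E_0Z_PZ_Q$, condition on $A=M_QM_P^*(SL^\top)$. The even moments of a linear form in a uniform unit vector are at most those of the Gaussian form with the same variance. Replace the Shape and then the Level for period $Q$ by Gaussian vectors. This gives
$$\mathbb E_0Z_PZ_Q\le\mathbb E\det\Big(I-\frac{\theta^4}{Qn_Q}AA^\top\Big)^{-1/2}\le e^{\lambda^2/2}+o(1)+C_\lambda\,\mathbb E\operatorname{tr}(AA^\top)^2.$$
The last step uses $\|A\|_F\le1$ and $\theta^4/(Qn_Q)\to\lambda^2<1$.

Write $Q/P=b/a$ in lowest terms. The minimum in Proposition 1 exceeds $1/K$ only if $a<K$ and $b<K^2$. For each $P$, this leaves at most $K^3$ values of $Q$. Therefore
$$\mathbb E_0(\bar Z-Z_*)^2\le C_\lambda\Big(\frac1K+\frac{K^3}{|\mathcal C|}\Big)+o(1).$$
Let $n\to\infty$ and then $K\to\infty$. The total variation distance tends to zero.

Finally, the best possible probability of naming the period is
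$$|\mathcal C|^{-1}\,\mathbb E_0\max_PZ_P\le|\mathcal C|^{-1}\Big(\sum_P\mathbb E_0Z_P^2\Big)^{1/2}=O(|\mathcal C|^{-1/2}).\qquad∎$$
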